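# When is the optimality condition in terms of the usual gradients necessary up to a change of coordinates?

Claude

*Autonomous unpublished manuscript*

Studniarski's sufficient condition for an isolated local minimum of order $m$ depends on the coordinates, although its conclusion does not. For two classes of functions, we find all orders $m\geqslant 2$ for which a bi-Lipschitz change of coordinates makes the condition necessary in every dimension. For piecewise $C^2$ functions the only such order is $m=2$. In that case the function can even be made strongly star-convex near the minimum point, with no assumption on the gradients of its pieces, but $C^1$ coordinates do not always suffice. For $C^\infty$ functions the orders are exactly $m<6$.

Mathematics Subject Classification. Primary: 90C30. Secondary: 49J52, 58K05.

KEY WORDS: higher-order optimality conditions, piecewise smooth functions, quadratic growth, star-convexity, bi-Lipschitz coordinates.

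## 1. Introduction

Let $f$ be Lipschitzian near $0\in R^n$, with $f(0)=0$. For a real number $m\geqslant2$, put

$$q_m(f):=\liminf_{x\to0}\frac{f(x)}{|x|^m},\qquad \gamma_m(f):=\liminf_{x\to0}\frac{\nabla f(x)\cdot x}{|x|^m},$$

the second limit being taken over the points at which $f$ is differentiable. Developing the work of Chaney [3], Studniarski [15, Theorem 3.4] proved a sufficiency theorem whose unconstrained form, applied to $f$ itself, reads

$$\gamma_m(f)>\mu\geqslant0\quad\Longrightarrow\quad q_m(f)>\mu/m. \tag{1.1}$$

He tests only sequences converging in critical directions, but in the remaining directions the quotient defining $\gamma_m$ tends to $+\infty$. He also takes $m$ to be an integer. For real $m$, (1.1) follows by integration along almost every ray.

The converse of (1.1) is false. The function $x^2+3|y-x^2|$ has $q_2>0$ and $\gamma_2<0$. Here, however, the fault lies with the coordinates, since the substitution $y\mapsto y+x^2$ removes it. The property $q_m(f)>0$ is preserved by all bi-Lipschitz changes of coordinates, and so is the class of Lipschitzian functions. We therefore ask:

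*If $q_m(f)>0$, are there bi-Lipschitz coordinates in which $\gamma_m>0$?*

To our knowledge, this question has not been considered before. Isolated minima of order $m$ have been characterized by directional derivatives in [14], [16]. Drusvyatskiy and Ioffe [4] showed that, at a local minimum of a continuous semi-algebraic function, quadratic growth is equivalent to linear growth of the limiting subgradients. For piecewise $C^2$ functions with quadratic growth, Lewis and Pirani [9] obtain a stronger estimate, for Goldstein subgradients, assuming strong convexity or a regularity condition on the active gradients. These estimates concern the length of the gradients, whereas our question concerns their direction.

Normal forms of piecewise smooth functions are known at nondegenerate critical points, up to homeomorphism [8], [1]. Nondegeneracy includes affine independence of the active gradients and strict complementarity, and we assume neither. For smooth functions, level sets have been straightened by homeomorphisms which need not be bi-Lipschitz [6]. Sorea [12, Proposition 3.6] exhibits polynomials whose small sublevel sets are not star-shaped, but a polynomial substitution makes these examples convex.

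In § 2 we answer the question affirmatively for every piecewise $C^2$ function and $m=2$, with the best constant. In § 3 we show that the answer for this class is negative for each $m>2$, and that the theorem of § 2 is sharp in three further respects. In § 4 we prove that for $C^\infty$ functions the answer is affirmative in all dimensions if and only if $m<6$.

We use the following terminology. A *change of coordinates* is a bi-Lipschitz homeomorphism $\Phi$ between open neighbourhoods of $0$, with $\Phi(0)=0$. It is *normalized* if $\Phi(x)=x+O(|x|^2)$; then $q_m(f\circ\Phi)=q_m(f)$.

A function $f$ is *piecewise $C^2$* if it is continuous near $0$ and there are $C^2$ functions $f_1,\dots,f_N$ with $f(x)\in\{f_1(x),\dots,f_N(x)\}$ for all $x$ near $0$. Such a function is locally Lipschitzian [11]. The index $i$ is *active* at $x$ if $f_i(x)=f(x)$.

Following [10], we call $h$ *star-convex* if $0\leqslant h(tx)\leqslant th(x)$ for all $x$ near $0$ and $t\in[0,1]$. We call $h$ *radially monotone* if $h(tx)\leqslant h(x)$ for all such $x$ and $t$. By integration along almost every ray and continuity, $\gamma_m(h)>0$ implies that $h$ is radially monotone.

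## 2. The main result

THEOREM 2.1. *Let $f$ be piecewise $C^2$, let $f(0)=0$ and $c\geqslant0$. The following conditions are equivalent:*

(i) $q_2(f)>c$;

(ii) *there exist $c'>c$ and a normalized change of coordinates $\Phi$ such that $f(\Phi(x))-c'|x|^2$ is star-convex;*

(iii) *there exists a normalized change of coordinates $\Phi$ such that $\gamma_2(f\circ\Phi)>2c$.*

REMARKS 2.2. (a) If $q_2(f)>0$, it follows that $\sup_\Phi\gamma_2(f\circ\Phi)=2q_2(f)$, the supremum being taken over normalized $\Phi$. Thus (1.1) recovers the exact growth constant.

(b) The images of rays under $\Phi$ play the part which parabolic arcs play in the theory of Ben-Tal and Zowe [2]. The additional difficulty is that they must fit together into a bi-Lipschitz coordinate system.

We need two lemmas. The first truncates finitely many linear forms simultaneously, whatever the linear relations between them.

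LEMMA 2.3. *Let $A=-A$ be a finite subset of $R^n$, and let $b,\varepsilon>0$. There exist $\eta\in\,]0,1[$, numbers $0<\delta<R$ and a bounded $C^\infty$ mapping $V:R^n\to R^n$ with bounded derivative, such that, for all $w\in R^n$:*

(a) $a\cdot V(w)\geqslant\min(a\cdot w,b)-\varepsilon$ *for all $a\in A$;*

(b) $|a\cdot V(w)|\leqslant(1-\eta)|a\cdot w|$ *whenever $a\in A$ and $|a\cdot w|\geqslant\delta$;*

(c) $DV(w)=0$ *unless $\delta\leqslant|a\cdot w|\leqslant R$ for some $a\in A$.*

Proof. By Hoffman's theorem [7], there is a constant $H$ such that every consistent system $a\cdot v\geqslant\beta_a$ $(a\in A)$ has a solution with $|v|\leqslant H\max_a\max(\beta_a,0)$. The system

$$a\cdot v\geqslant\min(a\cdot w,b),\qquad a\in A, \tag{2.1}$$

is solved by $v=w$, so it has a solution $v(w)$ with $|v(w)|\leqslant Hb$. Applying (2.1) to $a$ and $-a$, we see that, for some constant $M\geqslant b$,

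$$|a\cdot v(w)|\leqslant\min(|a\cdot w|,M)\qquad\text{for all } a\in A,\ w\in R^n. \tag{2.2}$$

Put $\delta:=\min(\varepsilon/8,M/2)$ and $R:=M+1$. Choose $\eta\in\,]0,1/2[$ with $4\eta M\leqslant\varepsilon$. Cover the real line by finitely many open intervals $I_j$, namely

- the central interval $]-(1+\eta)\delta,(1+\eta)\delta[$,
- the half-lines $]M,+\infty[$ and $]-\infty,-M[$,
- short intervals, of length at most $\eta\delta$, contained in $\{\delta<|t|<R\}$.

Let $\{\chi_j\}$ be a smooth partition of unity subordinate to this cover. Each $\chi_j$ is locally constant outside $\{\delta\leqslant|t|\leqslant R\}$. For a multi-index $J=(j_a)_{a\in A}$, put $\chi_J(w):=\prod_a\chi_{j_a}(a\cdot w)$. These functions sum to $1$. For each $\chi_J$ which is not identically zero, choose $w_J$ with $\chi_J(w_J)>0$ and put $v_J:=v(w_J)$. Define

$$V(w):=(1-2\eta)\sum_J\chi_J(w)v_J .$$

Then $V$ and $DV$ are bounded, and (c) holds.

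Suppose that $\chi_J(w)>0$, so that $a\cdot w$ and $a\cdot w_J$ lie in the same interval $I_{j_a}$. If this interval is bounded, its length is at most $\varepsilon/2$. If it is $]M,+\infty[$, then $a\cdot v_J\geqslant b$. If it is $]-\infty,-M[$, then $a\cdot v_J\geqslant-M>a\cdot w$. In each case,

$$a\cdot v_J\geqslant\min(a\cdot w,b)-\varepsilon/2 .$$

The factor $1-2\eta$ changes $a\cdot v_J$ by at most $\varepsilon/2$, and (a) follows.

Suppose also that $|a\cdot w|\geqslant\delta$. For a bounded interval we have $|a\cdot w_J|\leqslant(1+\eta)|a\cdot w|$, and for a half-line we have $M\leqslant|a\cdot w|$. Hence $|a\cdot v_J|\leqslant(1+\eta)|a\cdot w|$ by (2.2). Since $(1-2\eta)(1+\eta)\leqslant1-\eta$, we get (b). ■

The second lemma linearizes a vector field by the classical limit of rescaled flows (cf. [13]). The derivative of our field need not tend to the identity at $0$. What replaces this property is that each trajectory spends only a bounded time in the region where the derivative is far from the identity.

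LEMMA 2.4. *Let $V$ be as in Lemma 2.3, and put $X(x):=x+|x|^2V(x/|x|^2)$ for $x\ne0$. There is a normalized change of coordinates $\Phi$ such that*

$$t\,\frac{d}{dt}\Phi(ty)=X(\Phi(ty))$$

*for all $y\neq0$ near $0$ and all $t\in\,]0,1]$.*

Proof. Let $K\geqslant1$ bound $|V|$ and $\|DV\|$, and let $B$ be the ball about $0$ of radius $\rho:=\eta/(4K)$. Take a smooth function $\zeta:R^n\to[0,1]$, supported in $B$ and equal to $1$ near $0$. Writing $w=x/|x|^2$, put

$$W(x):=\zeta(x)|x|^2V(w),\qquad W(0):=0.$$

Then $|W(x)|\leqslant\min(K|x|^2,\eta|x|/4)$. Let $Z$ be the set of all $x\neq0$ such that $\delta\leqslant|a\cdot w|\leqslant R$ for some $a\in A$. The derivative of $x\mapsto w$ has norm $|x|^{-2}$. Therefore (c) gives, for some constant $C$,

$$\|DW(x)\|\leqslant C|x|\,1_B(x)+K\,1_Z(x),\qquad x\neq0. \tag{2.3}$$

In particular, $W$ is Lipschitzian. The flow $\varphi_t$ of the equation $\dot x=-x-W(x)$ consists of homeomorphisms of $R^n$ which fix $0$ and are smooth elsewhere.

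Along a nonzero trajectory, $\frac d{dt}\log|x|\leqslant-1+\eta/4$. Hence the integral of $|x|1_B(x)$ over $t\geqslant0$ is at most $2\rho$. Whenever $|a\cdot w|\geqslant\delta$, property (b) gives $|a\cdot W(x)|\leqslant(1-\eta)|a\cdot x|$, and so

$$\frac d{dt}\log|a\cdot w|\geqslant-(2-\eta)+2(1-\eta/4)=\eta/2 .$$

Thus $|a\cdot w|$ crosses $[\delta,R]$ at most once. The total time spent in $Z$ is at most $T:=2\eta^{-1}\log(R/\delta)\operatorname{card}A$.

Put $\Psi_t:=e^t\varphi_t$ for $t\geqslant0$. Away from the origin,

$$\frac d{dt}D\Psi_t=-DW(\varphi_t)\,D\Psi_t .$$

By (2.3) and Gronwall's inequality, $D\Psi_t$ and its inverse have norm at most $L:=\exp(2C\rho+KT)$. Consequently, $\Psi_t$ and $\Psi_t^{-1}$ are $L$-Lipschitzian on $R^n$. In particular $|\varphi_t(x)|\leqslant Le^{-t}|x|$, whence

$$\Big|\frac d{dt}\Psi_t(x)\Big|=e^t|W(\varphi_t(x))|\leqslant KL^2e^{-t}|x|^2 .$$

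It follows that $\Psi_t$ converges, as $t\to\infty$, to a bi-Lipschitz mapping $\Psi$ with $|\Psi(x)-x|\leqslant KL^2|x|^2$. Its image is closed, and is open by invariance of domain, so it is $R^n$. Moreover, $\Psi\circ\varphi_s=e^{-s}\Psi$. The mapping $\Phi:=\Psi^{-1}$ is normalized and satisfies $\Phi(e^{-s}y)=\varphi_s(\Phi(y))$. Differentiation in $s$ completes the proof. ■

Proof of Theorem 2.1. If (ii) holds, the function $h:=f\circ\Phi-c'|\cdot|^2$ satisfies $\nabla h(x)\cdot x\geqslant h(x)\geqslant0$ at its points of differentiability near $0$. Thus $\gamma_2(f\circ\Phi)\geqslant2c'$, which gives (iii). By (1.1), (iii) implies (i).

Assume (i), and choose $c'>c$ and $\varepsilon>0$ with $c'+3\varepsilon<q_2(f)$. We may discard the pieces with $f_i(0)\neq0$, as they are inactive near $0$. Put $a_i:=\nabla f_i(0)$, and choose $b_0\geqslant 0$ such that $|f_i(x)-a_i\cdot x|\leqslant b_0|x|^2$ for all $i$ and all $x$ near $0$. Let $V$, $X$ and $\Phi$ be given by the two lemmas for

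$$A:=\{\pm a_1,\dots,\pm a_N\},\qquad b:=b_0+c'+3\varepsilon .$$

Let $i$ be active at a point $x\neq0$ near $0$. Put $w:=x/|x|^2$ and $u:=f(x)/|x|^2$. Since $u\geqslant c'+3\varepsilon$ and $a_i\cdot w-u\leqslant b_0$, we have

$$a_i\cdot w-u+c'+3\varepsilon\leqslant\min(a_i\cdot w,b)\leqslant a_i\cdot V(w)+\varepsilon. \tag{2.4}$$

Taylor's formula gives $\nabla f_i(x)\cdot x=2f_i(x)-a_i\cdot x+o(|x|^2)$. As $V$ is bounded,

$$|x|^{-2}\,\nabla f_i(x)\cdot X(x)=2u-a_i\cdot w+a_i\cdot V(w)+o(1).$$

Together with (2.4), this shows that, for all small $x\ne0$ and all active $i$,

$$\nabla f_i(x)\cdot X(x)\geqslant f(x)+(c'+\varepsilon)|x|^2. \tag{2.5}$$

Fix $y\ne0$ near $0$, and consider the Lipschitzian function $\psi(t):=f(\Phi(ty))$. Suppose that $\psi'(t)$ exists, where $0<t<1$. Some index $i$ is active at $\Phi(t_ky)$ for a sequence $t_k\to t$ with $t_k\neq t$. By continuity it is also active at $x=\Phi(ty)$. By Lemma 2.4, (2.5) and the normalization of $\Phi$,

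$$t\psi'(t)=\nabla f_i(x)\cdot X(x)\geqslant\psi(t)+c't^2|y|^2 .$$

Hence $(\psi(t)-c't^2|y|^2)/t$ is nondecreasing on $]0,1]$. It is nonnegative because $q_2(f\circ\Phi)>c'$. This proves (ii). ■

For a problem with a feasible set $S$, the condition of [15] is imposed on a function which minorizes $f$ on $S$ and agrees with $f$ at the point examined. Under an error bound, the usual penalty function can always serve this purpose in suitable coordinates. Complementarity constraints are included below, since the minimum of two $C^2$ functions is piecewise $C^2$.

COROLLARY 2.5. *Let $f$ and finitely many functions $g_i$, $i\in I\cup J$, be piecewise $C^2$. Put*

$$P:=\sum_{i\in I}\max(g_i,0)+\sum_{j\in J}|g_j|,\qquad S:=\{x\mid P(x)=0\}.$$

*Suppose that $0\in S$, $f(0)=0$, and $\operatorname{dist}(x,S)\leqslant\kappa P(x)$ near $0$ for some $\kappa>0$. Let $\mu\geqslant0$. Then*

$$\liminf_{S\ni x\to0}f(x)/|x|^2>\mu/2$$

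*if and only if $\gamma_2((f+KP)\circ\Phi)>\mu$ for some $K\geqslant0$ and some normalized change of coordinates $\Phi$.*

Proof. Sufficiency follows from (1.1). Conversely, let $c>\mu/2$ be such that $f(x)\geqslant c|x|^2$ on $S$ near $0$. Let $\ell$ be a Lipschitz constant of $f$, and put $K:=\kappa(\ell+1)$. If $x$ is small and $x'$ is a nearest point of $S$, then

$$f(x)+KP(x)\geqslant f(x')+|x-x'|\geqslant c|x'|^2+|x-x'|\geqslant c|x|^2 .$$

Now apply Theorem 2.1 to $f+KP$. ■

## 3. Sharpness of the main result

Our counterexamples exclude even radial monotonicity, which is weaker than $\gamma_m>0$. Suppose that $\Phi$ is a change of coordinates and that $f\circ\Phi$ is radially monotone on an open ball $B$ about $0$. On $\Phi(B)$, define

$$H_\tau(z):=\Phi(\tau\Phi^{-1}(z)),\qquad0\leqslant\tau\leqslant1 .$$

Then $H_\sigma H_\tau=H_{\sigma\tau}$, $H_\tau0=0$, and $H_\tau z$ is continuous in $\tau$. Let $\Lambda\geqslant1$ be the product of the Lipschitz constants of $\Phi$ and $\Phi^{-1}$. We have

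$$\Lambda^{-1}\tau|z-z'|\leqslant|H_\tau z-H_\tau z'|\leqslant\Lambda\tau|z-z'|, \tag{3.1}$$

$$f(H_\tau z)\leqslant f(z). \tag{3.2}$$

THEOREM 3.1. *Let $1<a\leqslant2\leqslant m$ and $\varepsilon>0$, and define on $R^2$*

$$f(x,y):=\max(|y|-|x|^a,0)+\varepsilon|x|^m .$$

*Then $q_m(f)>0$, and the following statements hold.*

(i) *If $m>a$, no change of coordinates makes $f$ radially monotone.*

(ii) *If $m=a=2$ and $\varepsilon<1/192$, no local $C^1$ diffeomorphism fixing $0$ makes $f$ radially monotone.*

Proof. We have $f\geqslant\varepsilon|x|^m$ everywhere, and $f\geqslant|y|/2+\varepsilon|x|^m$ where $|y|\geqslant2|x|^a$. Hence $q_m(f)>0$.

Suppose that $f\circ\Phi$ is radially monotone. For small $r>0$, the set

$$E_r:=\{f\leqslant\varepsilon r^m\}=\{|x|\leqslant r,\ |y|\leqslant|x|^a+\varepsilon(r^m-|x|^m)\}$$

lies within distance $2r$ of the origin and has area at least $4r^{a+1}/(a+1)$. By (3.1) and (3.2), the set $H_\tau(E_r)$ is contained in $E_r\cap\{|x|\leqslant2\Lambda\tau r\}$, and its area is at least $(\tau/\Lambda)^2$ times that of $E_r$. Comparing areas, we obtain

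$$\tau^2/\Lambda^2\leqslant(2\Lambda\tau)^{a+1}+2(a+1)\varepsilon\Lambda\tau\, r^{m-a}. \tag{3.3}$$

If $m>a$, we reach a contradiction by letting first $r\to0$ and then $\tau\to0$.

If $m=a=2$, the choice $\tau=1/(16\Lambda^5)$ in (3.3) gives

$$\Lambda^8\geqslant1/(192\varepsilon).$$

When $\Phi$ is a $C^1$ diffeomorphism, we may replace it by $\Phi\circ D\Phi(0)^{-1}$ without losing radial monotonicity. On a sufficiently small ball, $\Lambda$ is then as close to $1$ as we please. This proves (ii). ■

REMARKS 3.2. (a) For $a=2$, the function in Theorem 3.1 is the maximum of three $C^2$ functions. Hence Theorem 2.1 has no counterpart for any order $m>2$, and its coordinates cannot in general be taken of class $C^1$.

(b) The case $a<2=m$ shows that the $C^2$ pieces in Theorem 2.1 cannot be replaced by $C^{1,\alpha}$ pieces for any $\alpha<1$, even by semi-algebraic ones.

(c) Star-convexity cannot be replaced by convexity, or even by quasiconvexity. The function

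$$f(x,y):=\big||y|-x^2\big|+x^2/2$$

is piecewise $C^2$ and has $q_2(f)>0$. If $f\circ\Phi$ were quasiconvex near $0$, the points $(r,\pm r^2)$ would be joined by a path of length $O(r^2)$ on which $f\leqslant r^2/2$. Such a path meets the line $y=0$ at a point where $f=3r^2/2+O(r^3)$, which is impossible for small $r$.

## 4. The case of smooth functions

THEOREM 4.1. (i) *Let $f$ be of class $C^\infty$ near $0$, with $f(0)=0$. If $2\leqslant m<6$ and $q_m(f)>c\geqslant0$, then $\gamma_m(f\circ\Phi)>mc$ for some normalized local $C^\infty$ diffeomorphism $\Phi$.*

(ii) *There is a polynomial $f$ of degree six on $R^9$, with $f(0)=0$ and $q_6(f)>0$, which no change of coordinates makes radially monotone. Consequently, for every $m\geqslant6$, we have $q_m(f)>0$ while $\gamma_m(f\circ\Phi)\leqslant0$ for all changes of coordinates $\Phi$.*

Part (i) is a short consequence of the splitting lemma. The substance of the theorem is that nonsmooth coordinates do not extend its range.

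Proof of (i). Let $N$ be the kernel of $\nabla^2f(0)$, and write $x=(u,z)\in N^\perp\times N$. By the splitting lemma [5], there is a local $C^\infty$ diffeomorphism $\Phi$, tangent to the identity, such that

$$g(x):=f(\Phi(x))=Q(u)+h(z).$$

Here $Q$ is the quadratic part of $f$, which is positive definite on $N^\perp$, and $h(z)=O(|z|^3)$. If $N=\{0\}$, then $\nabla g(x)\cdot x=2Q(x)$ and the assertion is clear.

Otherwise $q_m(h)>c$. The cubic part of $h$ must vanish, so $m\geqslant4$. Write $h=h_4+h_5+O(|z|^6)$, with $h_k$ homogeneous of degree $k$. Suppose that $h_4(d)=0$ for some $d\neq0$. The nonnegativity of $h(td)$ for small $t$ of both signs gives $h_5(d)=0$. Then $h(td)=O(t^6)$, contrary to $m<6$. Thus $h_4$ is positive definite, and

$$\nabla g(x)\cdot x=2Q(u)+(4+o(1))h(z).$$

Since $|x|^4-|z|^4\leqslant2|x|^2|u|^2$, we get $\gamma_4(g)\geqslant4q_4(h)>0$. This settles the case $m=4$, and gives $\gamma_m(g)=+\infty$ for $m>4$. ■

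Proof of (ii). Put $\lambda:=2^{54}$ and $\varepsilon:=1/(32\lambda^3)$. For $z=(x,y_1,\dots,y_8)$, define

$$\begin{aligned}f(z):={}&(xy_2-y_1^2)^2+(xy_3-y_2^2)^2+(y_4^2-x^3)^2+(y_4y_5-y_3^2)^2+(xy_6-y_5^2)^2\\&+y_7^2(y_7-y_6)^2+(xy_8-y_7^2)^2+y_7^2y_8^2+\varepsilon^2|z|^6 .\end{aligned}$$

Clearly $q_6(f)\geqslant\varepsilon^2$. Suppose that $f\circ\Phi$ is radially monotone, and let $H_\tau$ and $\Lambda$ be as in § 3.

The function $f$ has two valleys lying very close to each other. We shall show that (3.2) can hold in both only if $H_\tau$ keeps reducing the ratio $y_1/x$. A small square is then flattened more than (3.1) permits.

*Step 1: angular variables.* For $x>0$, put $\theta:=y/x$ and $E:=\sqrt f/x^2$. Then

$$\begin{aligned}E^2={}&(\theta_2-\theta_1^2)^2+(\theta_3-\theta_2^2)^2+(\theta_4^2-x)^2+(\theta_4\theta_5-\theta_3^2)^2+(\theta_6-\theta_5^2)^2\\&+\theta_7^2(\theta_7-\theta_6)^2+(\theta_8-\theta_7^2)^2+\theta_7^2\theta_8^2+\varepsilon^2x^2(1+|\theta|^2)^3 .\end{aligned} \tag{4.1}$$

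For $|\theta|\leqslant1$, this implies

$$|\theta_4\theta_5-\theta_1^8|\leqslant7E,\qquad|\theta_7(\theta_7-\theta_5^2)|\leqslant2E,\qquad|\theta_7|^3\leqslant(1+|\theta_7|)E. \tag{4.2}$$

Fix integers $k\geqslant4\Lambda^2$ and $J$ with $2^J\geqslant8k\Lambda^2$. Below, $\rho\downarrow0$, and all estimates $O(\cdot)$ and $o(\cdot)$ are uniform, with constants depending only on $\Lambda$ and $J$. We shall use the following observation repeatedly. At a point where $x$ is comparable to $\rho^{13}$ and $|\theta|\leqslant1$, a displacement of length $\rho^{13}\delta$, with $\delta=o(1)$, changes $\theta$ by $O(\delta)$ and multiplies $x$ by $1+O(\delta)$.

Put $e:=(\rho^{13},0,\dots,0)$ and $r_j:=\lambda^{-j}\rho^{13}$ for $0\leqslant j\leqslant J$. Let $\tau_j$ be the largest $\tau\leqslant1$ with $x(H_\tau e)=r_j$. Then $1=\tau_0>\dots>\tau_J>0$, and $x(H_\tau e)\geqslant r_j$ for $\tau_j\leqslant\tau\leqslant1$. Consider the square

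$$\Sigma:=e+[0,\rho^{14}]^2\times\{0\}^7 .$$

For $z\in\Sigma$, put $z^j:=H_{\tau_j}z$. By (3.1), $x(z^j)=r_j+O(\rho^{14})$. We shall prove by induction that, for $0\leqslant j\leqslant J$,

$$|\theta_1(z^j)|\leqslant2^{-j}\rho+o(\rho),\qquad\theta_i(z^j)=o(\rho)\quad(i\geqslant2). \tag{4.3}$$

This is clear for $j=0$. Assume it for some $j<J$.

*Step 2: the first valley.* Put $r:=x(z^j)$, $s:=\theta_1(z^j)$ and $v:=s^8/\sqrt r=O(\rho^{3/2})$. Let $p$ be the point with

$$x=r,\qquad\theta=(s,s^2,s^4,\sqrt r,v,v^2,0,0).$$

Then $|p-z^j|=o(\rho^{14})$ and $f(p)=\varepsilon^2|p|^6$. Put $\sigma_*:=\tau_{j+1}/\tau_j$, and $p_\sigma:=H_\sigma p$ for $\sigma\in[\sigma_*,1]$.

By (3.1), $|p_\sigma-H_{\sigma\tau_j}e|=O(\rho^{14})$. By (3.2), $\varepsilon^2|p_\sigma|^6\leqslant f(p_\sigma)\leqslant\varepsilon^2|p|^6$. For small $\rho$, therefore,

$$r/(2\lambda)\leqslant x(p_\sigma)\leqslant2r,\qquad x(p_{\sigma_*})\leqslant2r/\lambda. \tag{4.4}$$

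At $p_\sigma$ we also have

$$E\leqslant2\varepsilon r^3/x^2\leqslant2\varepsilon(2\lambda)^3x=x/2 .$$

Let $I$ be the largest subinterval of $[\sigma_*,1]$ which contains $1$ and on which $|\theta(p_\sigma)|\leqslant4\rho$. For $\sigma\in I$, relations (4.1) and (4.2) give, at $p_\sigma$,

$$\begin{gathered}x/2\leqslant\theta_4^2\leqslant3x/2,\qquad\theta_5=\frac{\theta_1^8+O(\rho^{13})}{\theta_4}=O(\rho^{3/2}),\\ \theta_6=\theta_5^2+O(\rho^{13}),\qquad\theta_2,\theta_3=O(\rho^2),\qquad\theta_7,\theta_8=O(\rho^4).\end{gathered} \tag{4.5}$$

In particular, $\theta_i=o(\rho)$ for $i\geqslant2$. If, in addition, $|\theta_1|\geqslant\rho^{17/16}$, then, for a constant $c_0>0$,

$$|\theta_5|\geqslant c_0\rho^2,\qquad\Big(\frac8{27}-o(1)\Big)\frac{\theta_1^{48}}x\leqslant x^2\theta_5^6\leqslant(8+o(1))\frac{\theta_1^{48}}x. \tag{4.6}$$

*Step 3: the second valley.* Let $[\alpha,\beta]\subset I$ be an interval on which $|\theta_1(p_\sigma)|\geqslant\rho^{17/16}$. We claim that

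$$(\theta_1^{48}/x)(p_\alpha)\leqslant32\,(\theta_1^{48}/x)(p_\beta). \tag{4.7}$$

Let $\tilde p$ be obtained from $p_\beta$ by replacing $\theta_7,\theta_8$ with $\theta_6,\theta_6^2$. By (4.5), $|\tilde p-p_\beta|=O(\rho^{16})$. At $\tilde p$, the sixth and seventh terms of (4.1) vanish, the eighth equals $\theta_6^6$, and the others are $O(\rho^{26})$. Since $|\theta_5|\geqslant c_0\rho^2$, we get

$$E(\tilde p)=(1+o(1))\,\theta_5^6(p_\beta)=O(\rho^9). \tag{4.8}$$

For $\sigma\in[\alpha,\beta]$, put $\tilde p_\sigma:=H_{\sigma/\beta}\tilde p$. By (3.1), $|\tilde p_\sigma-p_\sigma|=O(\rho^{16})$, so $\theta(\tilde p_\sigma)=\theta(p_\sigma)+O(\rho^3)$. Hence the values of $x$ and of $\theta_5$ at these two points agree up to factors $1+o(1)$. By (3.2), (4.4) and (4.8), at $\tilde p_\sigma$ we have

$$E=O(\rho^9)=o(\theta_5^4).$$

The second inequality in (4.2) now shows that the continuous function $\omega(\sigma):=(\theta_7/\theta_5^2)(\tilde p_\sigma)$ satisfies $\omega(\omega-1)=o(1)$. As $\omega(\beta)=1+o(1)$, we have $\omega=1+o(1)$ throughout $[\alpha,\beta]$. The third inequality in (4.2), together with (3.2) and (4.8), yields

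$$\begin{aligned}(x^2\theta_5^6)(p_\alpha)&=(1+o(1))\,(x^2\theta_7^3)(\tilde p_\alpha)\leqslant(1+o(1))\sqrt{f(\tilde p_\alpha)}\\&\leqslant(1+o(1))\sqrt{f(\tilde p)}=(1+o(1))\,(x^2\theta_5^6)(p_\beta).\end{aligned}$$

By (4.6), this gives (4.7), even with $27+o(1)$ in place of $32$.

*Step 4: the induction step.* We show that, for every $\alpha\in I$,

$$|\theta_1(p_\alpha)|\leqslant\big(32\,x(p_\alpha)/r\big)^{1/48}|s|+o(\rho). \tag{4.9}$$

This is trivial if $|\theta_1(p_\alpha)|\leqslant\rho^{17/16}$. Otherwise, take the largest $\beta\leqslant1$ such that $|\theta_1(p_\sigma)|\geqslant\rho^{17/16}$ on $[\alpha,\beta]$. If $\beta=1$, then (4.9) follows from (4.7). If $\beta<1$, then $|\theta_1(p_\beta)|=\rho^{17/16}$, and (4.7) and (4.4) give $\theta_1(p_\alpha)=O(\rho^{17/16})$. This proves (4.9).

By (4.4), (4.5) and (4.9), we have $|\theta(p_\sigma)|\leqslant3\rho$ on $I$. Hence $I=[\sigma_*,1]$. Since $(64/\lambda)^{1/48}=1/2$, inequality (4.9) gives

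$$|\theta_1(p_{\sigma_*})|\leqslant|s|/2+o(\rho).$$

Finally, $|z^{j+1}-p_{\sigma_*}|=o(\rho^{14})$ by (3.1). Thus (4.3) holds for $j+1$.

*Step 5: the contradiction.* Put $\ell:=\tau_J\rho^{14}$. By (3.1), $r_J\leqslant\Lambda\tau_J\rho^{13}$. For small $\rho$, it follows from (4.3) that every point of $H_{\tau_J}(\Sigma)$ satisfies

$$|y|\leqslant2^{1-J}\Lambda\ell\leqslant\ell/(4k\Lambda).$$

Take the $(k+1)^2$ points of the square grid in $\Sigma$ with step $\rho^{14}/k$. By (3.1), the mutual distances of their images lie between $\ell/(k\Lambda)$ and $2\Lambda\ell$. The $x$-coordinates of the images therefore differ pairwise by at least $\ell/(2k\Lambda)$ and lie in an interval of length $2\Lambda\ell$. This gives $(k+1)^2-1\leqslant4k\Lambda^2$, contrary to $k\geqslant4\Lambda^2$. ■

REMARK 4.2. We have not determined the least dimension in which Theorem 4.1 (ii) holds. For order seven, two variables suffice. Let

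$$f(x,y):=(y^2-x^3)^2+x^7,\qquad z=(x,y).$$

Near $0$, either $|y^2-x^3|\geqslant|z|^3/4$, or $x=(1+o(1))|z|$. Hence $q_7(f)>0$.

Suppose that $f\circ\Phi$ is radially monotone, and fix $0<\kappa<1/(36\Lambda^4)$. Put $p^\pm:=(r,\pm r^{3/2})$, and let $\tau_\pm$ be the largest $\tau\leqslant1$ with $x(H_\tau p^\pm)=\kappa r$. For small $r$, (3.1) gives $\tau_\pm\geqslant\kappa/(2\Lambda)$. For $\tau\geqslant\tau_\pm$, (3.2) gives $|y^2-x^3|\leqslant r^{7/2}\leqslant x^3/2$ at $H_\tau p^\pm$, so $y$ keeps its sign. By symmetry we may assume $\tau_-\leqslant\tau_+$. Then

$$3(\kappa r)^{3/2}\geqslant|H_{\tau_+}p^+-H_{\tau_-}p^-|\geqslant\frac{\tau_+}{\Lambda}\,|p^+-H_{\tau_-/\tau_+}p^-|\geqslant\frac{\kappa r^{3/2}}{2\Lambda^2},$$

which contradicts the choice of $\kappa$.
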